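\documentclass[letterpaper,11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage{tabularx,booktabs}

\newcommand{\score}{\mathit{score}}
\newcommand{\ex}{\mathit{excess}}
\newcommand{\p}{{\rm P}}
\newcommand{\np}{{\rm NP}}
\newcommand{\cale}{\ensuremath{\mathcal{E}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proofs}{\noindent{\bf Proof.}\hspace*{1em}}{\nolinebreak\hfill$\square$\par\bigskip}

\newcommand{\EP}[3]{
\begin{center}
{\small
\begin{tabularx}{0.98\columnwidth}{lX}
\toprule
\multicolumn{2}{c}{\textsc{#1}} \\
\midrule
{\bf Given:} & #2 \\
{\bf Quest.:} & #3 \\
\bottomrule
\end{tabularx}
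}
\end{center}
}

\begin{document}

\title{Electoral Control by Partition of Households}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In control by partition of voter groups, a chair divides the electorate into parts without separating the members of any group, and the winners of the parts meet in a final election. Erd\'elyi, Hemaspaandra, and Hemaspaandra motivated this model by people who share an address. They proved that under the ties-eliminate rule it turns the easy problem of partitioning a plurality election into an NP-complete one.

Their proof, however, uses groups that grow with the election, and households are small. We ask how large the groups must be for the hardness to appear.

For plurality with ties-eliminate, we show that when the sizes of the parts are unrestricted, no constant group size is enough. With $k$ parts and groups of at most $g$ voters, an instance $I$ can be solved in time $f(k,g)\cdot|I|^{O(k)}$, however many candidates there are. This is so even though deciding whether three parts can be given prescribed winners is already NP-complete for couples. A single unbounded group restores NP-completeness, and the order of the exponent is optimal under the Exponential Time Hypothesis. When the parts must be of (almost) equal size, small groups do cause hardness: for fixed $k\geq 2$ and $g$, the problem is in P if $g=1$ or $k=g=2$, and is NP-complete in every other case.
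\end{abstract}

\section{Introduction, Motivation, and Related Work}\label{s:intro}

Whoever divides an electorate into subelections has some power over the outcome. Bartholdi, Tovey, and Trick~\cite{btt} began the study of how hard it is to use that power. In their model, the chair splits the voters into two parts, each part holds an election, and the winners of those elections face each other before the whole electorate. Hemaspaandra, Hemaspaandra, and Rothe~\cite{hhr} showed that for plurality the chair's problem is in P under the ties-eliminate rule, in which a tied part sends nobody forward. Under the alternative, ties-promote, it is NP-complete from the start. This paper is about ties-eliminate throughout.

Erd\'elyi, Hemaspaandra, and Hemaspaandra~\cite{ehh} proposed three ways of bringing the model closer to practice: the parts may have to be equally large (equipartition), there may be $k$ of them (multipartition), or the voters may come in groups that cannot be split. Plurality stays in P under the first change, and under the second for each fixed $k$. Under the third it becomes NP-complete. So among the three, groups seem to be the one that protects the election.

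A leading example of a group in that paper is the set of people living at one address. Yet its reduction has, next to many groups of six voters, three groups whose sizes grow with the instance. One would expect this to be a mere convenience. Groups of three voters can encode 3-element sets of candidates, and keeping all rivals below the winner's score is then a packing condition. For control by \emph{adding} groups, small groups indeed suffice for hardness (see below). Thus we ask:
\begin{quote}
\emph{How large must the groups be to make control by partition hard?}
\end{quote}

Our main result, Theorem~\ref{t:main}, is that no constant size will do. For each fixed number of parts, the problem is fixed-parameter tractable in the size of the largest group, with no bound on the number of candidates. The same proof shows that control by partition of voters in approval elections, which is NP-complete~\cite{hhr}, is fixed-parameter tractable in the number of approvals per ballot.

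The packing condition just mentioned really is hard. The multipartition algorithm of~\cite{ehh} runs through all possible winners and winning scores of the parts and tests each such case, and with three parts and groups of two that test is NP-complete. What we prove is that the chair can afford to skip the hard cases. Roughly, if many candidates are crowding the winners, then the chair can use those very candidates to tie every part but one, and so send the preferred candidate into the final alone.

We also determine what does make the problem hard. One unbounded group suffices (Theorem~\ref{t:one}). So does letting the number of parts belong to the input, even without groups (Theorem~\ref{t:many}); this variant was left open in~\cite{ehh}. Finally, although small groups and equal parts are each harmless alone, together they yield NP-completeness. Theorem~\ref{t:equi} gives the exact boundary: with two parts it takes groups of three, and with three or more parts couples are enough.

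The closest earlier results are the two theorems of~\cite{ehh} on plurality multipartition and on groups, which concern the extremes $g=1$ and $g$ unbounded. Maushagen and Rothe~\cite{mr17,mr18} studied partition of voters and of voter groups for veto elections. Small groups have been considered for adding and deleting voters, by Bulteau et al.~\cite{bcfnt} and by Kellerhals et al.~\cite{kkzbc}. The latter paper uses graph factors to handle couples, as we do in one case of Theorem~\ref{t:equi}. Its reduction from Independent Set, run on cubic graphs, shows that plurality control by adding disjoint groups of four voters is NP-hard. Work on gerrymandering, such as~\cite{llr,efps}, also has many parts, but there the aim is to win many districts under geographic constraints, and there is no final election. To our knowledge, the effect of group size on control by partition has not been studied before.

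Section~\ref{s:defs} gives the definitions. Section~\ref{s:multi} presents the main theorem and proves the structural result behind it. Sections~\ref{s:limits} and~\ref{s:equi} treat the sources of hardness, and Section~\ref{s:conc} concludes. Every proof not given in those sections is in the appendix.

\section{Definitions}\label{s:defs}

An election has a set $C$ of $m\geq 2$ candidates and a collection $V$ of $n\geq 1$ voters. Under plurality, a vote is a linear order on $C$ and gives one point to its top candidate. Under approval, a vote is a subset of $C$ and gives one point to each member. In both systems the candidates with the most points win. When only some candidates run, the votes are restricted to them. For $k\geq 2$ and an election system $\cale$, the following problem combines two models of~\cite{ehh}.

\EP{$\cale$-CCP${}_k$VG-TE (Control by $k$-Partition of Voter Groups)}
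{An election $(C,V)$, a division of $V$ into disjoint groups, and a candidate $p\in C$.}
{Can the groups be distributed over parts $V_1,\ldots,V_k$ so that $p$ is the sole $\cale$ winner of $(F,V)$? Here $F$, the set of \emph{finalists}, consists of the candidates who are the sole $\cale$ winner of some $(C,V_i)$.}

A partition with this property is \emph{successful}. Parts may be empty; in an empty part all candidates tie at zero. The case $k=2$ is the problem CCPVG-TE of~\cite{ehh}, and the case of one-voter groups is their CCP${}_k$V-TE.

The \emph{size} of a group is the total number of points that its voters give out over $C$. For plurality this is just its number of voters. The letter $g$ always denotes a positive integer bounding the sizes of all groups. We write $\score_G(c)$ and $\score_{\cX}(c)$ for the points that $c$ gets from a group $G$ and from a collection $\cX$ of groups. We say that $G$ \emph{supports} $c$ if $\score_G(c)>0$. We will often use the fact that at most $\score_{\cX}(c)$ groups of $\cX$ support $c$. A collection is \emph{tied} if it has at least two winners. In reductions we describe a plurality group by listing the top choices of its voters, as in $\langle p,p\rangle$ or $\langle a,b,c\rangle$; whatever is left unspecified in a vote is arbitrary.

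A \emph{pattern} specifies, for each part $i$, a set $W_i$ of one or two candidates and a score $h_i\in\{0,\ldots,n\}$, with $h_i\geq 1$ if $\|W_i\|=1$. Its $i$th \emph{threshold} is
\[
t_i=h_i+\|W_i\|-1\geq 1.
\]
A partition \emph{realizes} the pattern if, in each part $i$, every member of $W_i$ has exactly $h_i$ points and every other candidate has fewer than $t_i$. So $t_i$ is the top score of part $i$ if that part has a sole winner, and is the top score plus one if it is tied. In particular, the thresholds are determined by the partition, nobody has more than $t_i$ points in part $i$, and at most one candidate has exactly $t_i$. Every partition realizes some pattern. A pattern determines the finalists, so we may speak of \emph{successful patterns}. There are at most $(m^2(n+1))^k$ patterns.

\section{Multipartition by Small Groups}\label{s:multi}

Here is our main result.

\begin{theorem}\label{t:main}
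There is a computable function $f$ such that, for all $k\geq 2$ and $g\geq 1$, each instance $I$ of {\rm Plurality-CCP${}_k$VG-TE} or {\rm Approval-CCP${}_k$VG-TE} whose groups have size at most $g$ can be solved deterministically in time
\[
f(k,g)\cdot(m^2n)^k\cdot|I|^{O(1)}.
\]
A successful partition is found if there is one. In particular, both problems are in $\p$ for each fixed $k$ and $g$.
\end{theorem}

Two obstacles stand in the way. The first is that we cannot simply test the successful patterns one by one.

\begin{proposition}\label{p:pattern}
For plurality with $k=3$ and $g=2$, it is $\np$-complete to decide whether a given pattern can be realized.
\end{proposition}

\begin{proofs}
It is NP-complete to decide whether the edges of a cubic graph can be partitioned into three matchings~\cite{holyer}. Take as candidates the vertices and $w_1,w_2,w_3$. Make a group $\langle u,v\rangle$ for each edge $\{u,v\}$ and a group $\langle w_i,w_i\rangle$ for each $i$. A partition realizes the pattern $W_i=\{w_i\}$, $h_i=2$ exactly if each part $i$ consists of $\langle w_i,w_i\rangle$ and a matching.
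\end{proofs}

The second obstacle is that, once $k\geq 3$, creating a tie can hurt $p$. Suppose that 40\% of the voters like $p$ best among $\{p,a,c\}$, that 30\% rank these three as $a>c>p$, and that 30\% rank them as $c>a>p$. Then $p$ wins a final against both rivals but loses against either one alone. So we cannot repair a partition by tying one troublesome part. It is, however, always safe to tie \emph{all} parts except one that $p$ wins.

Let
\[
D=2k+2g(kg+g^2+1).
\]
Call a partition \emph{lean} if its thresholds satisfy $t_1\geq t_2\geq\cdots\geq t_k$ and each part $j\geq 2$ has at most $Dt_j$ groups. Thus, with one exception, the size of each part is at most proportional to its threshold. The partitions in the proof of Proposition~\ref{p:pattern}, for large graphs, are as far from lean as possible. The heart of this paper is that the chair never needs such partitions.

\begin{theorem}\label{t:lean}
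If an instance of {\rm Plurality-CCP${}_k$VG-TE} or {\rm Approval-CCP${}_k$VG-TE} with groups of size at most $g$ has a successful partition, then it has a lean successful partition.
\end{theorem}

We first need a tool for making ties. It says that either a tie can be arranged near a desired score, or a few candidates are involved in every way of reaching that score. The proof starts from a maximal packing, as in the usual proof of the sunflower lemma.

\begin{lemma}\label{l:tie}
Let $t\geq 1$ be an integer, and let $\cB$ (the base) and $\cP$ (the pool) be disjoint collections of groups of size at most $g$. Suppose that nobody has more than $t$ points in $\cB$. Then at least one of the following holds.
\begin{enumerate}
\item[\rm(a)] There are distinct candidates $b,b'$ and a collection $\cX\subseteq\cP$, each of whose groups supports $b$ or $b'$, such that $b$ and $b'$ both win $\cB\cup\cX$, with a score between $t$ and $t+g-1$.
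\item[\rm(b)] There is a set $Z$ of at most $g^2$ candidates such that each candidate outside $Z$ has fewer than $t$ points in
$\cB\cup\{G\in\cP \mid G \text{ supports no member of } Z\}$.
\end{enumerate}
\end{lemma}

\begin{proofs}
Choose an inclusion-maximal $\cY\subseteq\cP$ such that all scores in $\cB\cup\cY$ are at most $t+g-1$. Let $Z$ be the set of candidates with at least $t$ points in $\cB\cup\cY$. By maximality, $\cY$ contains every group of $\cP$ that supports no member of $Z$. So (b) holds if $\|Z\|\leq g^2$.

Suppose that $\|Z\|>g^2$. As long as $\cB\cup\cY$ has a sole winner with more than $t$ points, delete from $\cY$ a group supporting that winner. There is such a group, since the winner has at most $t$ points in $\cB$. Each deletion lowers the top score. Hence there are at most $g-1$ deletions, and they affect at most $g(g-1)$ candidates. So at least two members of $Z$ still have $t$ or more points at the end. At that moment either $\cB\cup\cY$ is tied or its top score is exactly $t$, and in the latter case it is tied as well. Let $b$ and $b'$ be two of its winners, and let $\cX$ consist of the remaining groups of $\cY$ that support $b$ or $b'$. Then (a) holds.
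\end{proofs}

We now prove Theorem~\ref{t:lean}.

\medskip
\begin{proofs}
Take a successful partition whose sum of thresholds is as large as possible. Number its parts so that $t_1\geq\cdots\geq t_k$, and fix a pattern $(W_i,h_i)_{i\leq k}$ that it realizes. Among all partitions realizing this pattern, let $(\cG_1,\ldots,\cG_k)$ minimize $\sum_i i\cdot\|\cG_i\|$, where $\cG_i$ is the collection of groups in part $i$. This partition is successful. Suppose that it is not lean, say $\|\cG_j\|>Dt_j$ with $j\geq 2$. We will build a successful partition with a larger sum of thresholds, which is a contradiction.

\emph{Many candidates crowd the winners.}
Let $\cR$ consist of the groups in $\cG_j$ that support no member of $W_1\cup\cdots\cup W_k$. Then
\begin{equation}\label{e:R}
\|\cR\|>(D-2k)\,t_j.
\end{equation}
Define
\[
\ex_t(\cX)=\sum_{c\in C}\max\bigl(0,\ \score_{\cX}(c)-t+1\bigr).
\]
Deleting one group from $\cX$ lowers this quantity by at most $g$.

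Fix $i<j$. By minimality, if a group $G\in\cR$ is moved to part $i$, the pattern is no longer realized. The move changes no score of any member of $W_1\cup\cdots\cup W_k$, and in part $j$ it only lowers scores. So $G$ supports some $c$ with $\score_{\cG_i}(c)+\score_G(c)\geq t_i$. Charge $G$ to one such $c$, and let $n_c$ be the number of groups charged to $c$. Then $\sum_c n_c=\|\cR\|$ and $n_c\leq\score_{\cG_j}(c)\leq t_j$. Also, $\score_{\cG_i\cup\cR}(c)\geq t_i+n_c-1$ whenever $n_c\geq 1$. Hence
\begin{equation}\label{e:high}
\ex_{t_i}(\cG_i\cup\cR)\geq\|\cR\|>(D-2k)\,t_j\qquad\text{for each } i<j.
\end{equation}
Now use the charges for $i=1$. Since $(t_1-t_j)(1-n_c/t_j)\geq 0$, we have $t_1-t_j+n_c\geq n_ct_1/t_j$. With~\eqref{e:R} this gives
\begin{equation}\label{e:low}
\ex_{t_j}(\cG_1\cup\cR)\geq\sum_{c:\,n_c\geq 1}(t_1-t_j+n_c)\geq\|\cR\|\,\frac{t_1}{t_j}>(D-2k)\,t_1.
\end{equation}

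\emph{Tying all parts but one.}
Since $p$ is a finalist, there is an index $\pi$ with $W_\pi=\{p\}$. We perform one step for each $i\neq\pi$, in decreasing order of $i$. Along the way some groups become \emph{locked}; initially none is. In step $i$ we apply Lemma~\ref{l:tie} with $t=t_i$. The base is the current part $i$, and the pool is as follows.
\begin{itemize}
\item If $i\geq j$, the pool consists of the unlocked groups of $\cG_1\cup\cR$ that do not support $p$ and are not currently in part $i$.
\item If $i<j$, the pool consists of the unlocked groups of $\cR$.
\end{itemize}
We show below that alternative (b) is impossible. So we obtain $b$, $b'$, and $\cX$ as in (a). We move $\cX$ to part $i$, and then lock every group in part $i$ that supports $b$ or $b'$.

Every moved group is locked at once. So unlocked groups are in their original parts. A part gains groups only in its own step. Thus the base in step $i$ is contained in $\cG_i$, and the hypotheses of the lemma hold.

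A step $i\geq j$ locks at most $2(t_i+g-1)\leq 2gt_i\leq 2gt_j$ groups. A step $i<j$ locks only groups of $\cG_i\cup\cR$, and at most $2t_j$ of these belong to $\cR\subseteq\cG_j$. Consequently, when step $i$ begins, at most $2kgt_j$ groups are locked within $\cG_1\cup\cR$ if $i\geq j$, and at most $2kgt_j$ are locked within $\cG_i\cup\cR$ if $i<j$.

Suppose that (b) holds, with set $Z$, in a step $i\geq j$. Let $\cU$ consist of the unlocked groups of $\cG_1\cup\cR$ that support no member of $Z\cup\{p\}$. Each of them is in the base or in the pool. So in $\cU$ the candidates outside $Z$ have fewer than $t_i\leq t_j$ points, and those in $Z$ have none. That is, $\ex_{t_j}(\cU)=0$. But $\cU$ arises from $\cG_1\cup\cR$ by deleting at most
\[
2kgt_j+(g^2+1)(t_1+t_j)\leq 2(kg+g^2+1)\,t_1
\]
groups. Hence $\ex_{t_j}(\cG_1\cup\cR)\leq(D-2k)t_1$, contrary to~\eqref{e:low}.

Suppose that (b) holds, with set $Z$, in a step $i<j$. Let $\cU$ consist of the unlocked groups of $\cG_i$ together with the unlocked groups of $\cR$ that support no member of $Z$. In $\cU$ the candidates outside $Z$ have fewer than $t_i$ points. Those in $Z$ get points only from $\cG_i$, where nobody exceeds $t_i$ and at most one candidate reaches it. So $\ex_{t_i}(\cU)\leq 1$. But $\cU$ arises from $\cG_i\cup\cR$ by deleting at most $(2kg+g^2)t_j$ groups. Hence
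\[
\ex_{t_i}(\cG_i\cup\cR)\leq 1+g(2kg+g^2)\,t_j\leq(D-2k)\,t_j,
\]
contrary to~\eqref{e:high}. So all steps can be carried out.

\emph{The outcome.}
After step $i$, part $i$ gains nothing, and it loses no group that supports either of its two chosen winners. So it ends up tied with a top score of at least $t_i$, and its new threshold is at least $t_i+1$. Part $\pi$ gains nothing, and it loses no group that supports $p$, since no pool contains one. So $p$ is still its sole winner, with the same score. Now $p$ is the only finalist, and the new partition is successful. As $k\geq 2$, its sum of thresholds is larger than before.
\end{proofs}

It remains to find lean partitions. We need only the following one-sided guarantee.

\begin{theorem}\label{t:find}
There are a computable function $f'$ and an algorithm with the following behavior. The input is an instance $I$ as in Theorem~\ref{t:main} and a pattern with $t_1\geq\cdots\geq t_k$. In time $f'(k,g)\cdot|I|^{O(1)}$ the algorithm either outputs a partition realizing the pattern or gives up. It does not give up if some lean partition realizes the pattern.
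\end{theorem}

The proof is in the appendix. Briefly, among parts $2,\ldots,k$ of a lean partition, those with small thresholds involve few candidates, and color-coding~\cite{ayz} takes care of them. For the other parts we solve a linear program and adjust its solution so that all but boundedly many constraints have plenty of slack. Such a solution can be rounded by combining the method of Beck and Fiala~\cite{bf} with the proximity argument of Eisenbrand and Weismantel~\cite{ew}.

Theorem~\ref{t:main} follows by running this algorithm on every successful pattern with nonincreasing thresholds. Any output is a successful partition, and by Theorem~\ref{t:lean} there is an output whenever control is possible.

Note that the final election entered the argument in only two ways: its outcome can be computed in polynomial time, and a lone finalist wins it. So Theorem~\ref{t:main} also holds if $p$ need only be a co-winner of the final, or if the final uses any other system with these two properties.

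\section{One Large Group, or Many Parts}\label{s:limits}

Theorem~\ref{t:main} bounds the size of every group. One might hope to allow a few exceptions, say an apartment tower among single-family homes. But not even one exception can be allowed, unless $\p=\np$. The following strengthens the NP-completeness theorem for partition of groups in~\cite{ehh}, and extends it to every $k$.

\begin{theorem}\label{t:one}
For each $k\geq 2$, {\rm Plurality-CCP${}_k$VG-TE} is $\np$-complete even if all groups but one have at most four voters.
\end{theorem}

The reason for the contrast is that a large group can hold many candidates just below the winner's score while making their votes unavailable for ties elsewhere. The proof is in the appendix.

The exponent in Theorem~\ref{t:main} does not depend on $g$, but it is linear in $k$. That dependence comes from having to choose the finalists, and it is present even without groups. Our reduction is in the style of the Hitting Set reductions used for candidate control in~\cite{btt,hhr}.

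\begin{theorem}\label{t:many}
If $k$ is part of the input (in unary), then {\rm Plurality-CCP${}_k$V-TE} is $\np$-complete, and it is {\rm W[2]}-hard with parameter $k$. Unless the Exponential Time Hypothesis fails, it cannot be solved in time $f(k)\cdot|I|^{o(k)}$ for any computable $f$.
\end{theorem}

\begin{proofs}
Membership in NP is clear. In Hitting Set we are given nonempty sets $S_1,\ldots,S_\ell\subseteq U$ and an integer $q$ with $1\leq q\leq\|U\|$, and we ask whether some $q$ elements of $U$ meet every $S_i$. All three lower bounds hold for this problem with parameter $q$ (see~\cite{cygan}). So it suffices to give a polynomial-time reduction with $k=q+2$.

Let $M=k(\ell+\|U\|)+1$. The candidates are $p$, $a$, the elements of $U$, and $d_1,\ldots,d_M$. The votes are:
\begin{itemize}
\item one vote $p>\cdots$, and $M$ votes $a>\cdots$;
\item for each $i\leq M$, one vote $d_i>p>\cdots$;
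\item for each $i\leq\ell$, one vote $S_i>a>\cdots$;
\item for each $u\in U$, one vote $u>U-\{u\}>a>\cdots$.
\end{itemize}
A set within a vote stands for its elements in any order.

Given a hitting set of size $q$, put the vote for $p$ in a part by itself. For each $u$ in the hitting set, do the same with the vote $u>U-\{u\}>a>\cdots$. Put all other votes in the last part, which $a$ wins. In the final, $p$ has $M+1$ points, $a$ has $M$, and every other finalist has at most $\ell+\|U\|<M$.

Conversely, consider a successful partition. In some part $a$ has more than $\ell+\|U\|$ points, which exceeds the total score of every other candidate. So $a$ is a finalist along with $p$, and at most $q$ finalists belong to $U$. In the final, $p$ has at most $M+1$ points. If some $S_i$ contained no finalist, $a$ would have at least $M+1$. So the finalists in $U$ meet every $S_i$.
\end{proofs}

\section{Equipartition by Small Groups}\label{s:equi}

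Let us now bring in the remaining model of~\cite{ehh}.

\EP{$\cale$-CCEP${}_k$VG-TE (Control by $k$-Equipartition of Groups)}
{An election $(C,V)$, a division of $V$ into disjoint groups, and a candidate $p\in C$.}
{Is there a successful partition of the groups into $k$ parts in which the numbers of voters in any two parts differ by at most one?}

Theorem~\ref{t:lean} rests on the chair's freedom to make a part small when its winning score is small. Equipartition takes that freedom away, and the packing problems come back almost at once.

\begin{theorem}\label{t:equi}
Fix $k\geq 2$ and $g\geq 1$. Restricted to groups of at most $g$ voters, {\rm Plurality-CCEP${}_k$VG-TE} is in $\p$ if $g=1$ or $k=g=2$. In all other cases it is $\np$-complete.
\end{theorem}

The case $k=2$, $g=1$ is due to~\cite{ehh}. We prove here that couples give hardness for $k\geq 3$, since that case turns both obstacles from Section~\ref{s:multi} into a reduction. The other cases are in the appendix.

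\medskip
\begin{proofs}
Membership in NP is clear. Let $H$ be a cubic graph with $\nu$ vertices; then $\nu$ is even and at least~4. Deciding whether the edges of $H$ split into three perfect matchings is NP-complete~\cite{holyer}. Let $s=\nu+4k+2$. We create the following couples, and the candidates are those named in them:
\begin{itemize}
\item $\langle p,p\rangle$, $\langle c,c\rangle$, and $2k+1$ copies of $\langle a,a\rangle$;
\item $\langle u,v\rangle$ for each edge $\{u,v\}$ of $H$;
\item two copies of $\langle y_i,y_i'\rangle$ for each $i\leq 2k$;
\item $\langle z_i,z_i\rangle$ for each $i\leq(k-3)s/2$.
\end{itemize}
There are $n=ks$ voters, so each part must have exactly $s$.

Let $\mu=\lfloor n/3\rfloor-1$. Then $\mu\geq 4k+2$ and $\mu+3\leq n-2\mu\leq\mu+5$. Divide the voters into a $p$-camp of $n-2\mu$ voters, an $a$-camp of $\mu$ voters, and a $c$-camp of $\mu$ voters, so that each voter whose top choice is $p$, $a$, or $c$ is in the camp of that name. The three camps order these three candidates as $p>a>c$, as $a>c>p$, and as $c>a>p$, respectively. Apart from his or her top choice, a voter ranks no other candidate above any of the three.

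Suppose that the edges split into perfect matchings $M_1,M_2,M_3$. Let part~1 consist of $\langle p,p\rangle$, $M_1$, and one copy of each $\langle y_i,y_i'\rangle$. Let part~2 consist of $\langle c,c\rangle$, $M_2$, and the other copies. Let part~3 consist of $M_3$ and all copies of $\langle a,a\rangle$. Fill each further part with $s/2\geq 2$ of the couples $\langle z_i,z_i\rangle$, which makes it tied. All parts have $s$ voters. The finalists are $p$, $c$, and $a$, and $p$ wins because its camp is the largest.

Conversely, consider a successful equipartition. Candidate $a$ has at least four points in some part, and nobody else has more than three in total. So $a$ is a finalist, as is $p$. In the final, $p$ has at most $\mu+5$ points. If $c$ were not a finalist, then $a$ would receive every vote in the $a$-camp and the $c$-camp, except for at most three votes for each of the at most $k-2$ other finalists. That is at least $2\mu-3(k-2)>\mu+5$ votes. So $c$ is a finalist too.

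Thus $p$ and $c$, who have two votes each, are the sole winners of two different parts. In each of these parts every other candidate has at most one point. So, besides the winner's couple, such a part contains only a matching of $H$ and at most one copy of each $\langle y_i,y_i'\rangle$. To reach $s$ voters, the matching must be perfect. Hence $H$ has two disjoint perfect matchings, and since $H$ is cubic the remaining edges form a third.
\end{proofs}

\section{Conclusions and Open Directions}\label{s:conc}

We asked how large indivisible groups must be to make control by partition hard. For plurality under ties-eliminate, with a fixed number $k$ of parts and groups of at most $g$ voters, the answer is as follows. Starred entries were known~\cite{hhr,ehh}.

\begin{center}
\begin{tabular}{lccc}
\toprule
 & $g=1$ & $g=2$ & fixed $g\geq 3$\\
\midrule
parts of any size, $k\geq 2$ & P$^*$ & P & P\\
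equal parts, $k=2$ & P$^*$ & P & NP-complete\\
equal parts, $k\geq 3$ & P & NP-complete & NP-complete\\
\bottomrule
\end{tabular}
\end{center}

So a rule that keeps households together gives no worst-case protection by itself, but it does when combined with a rule that keeps the parts equal.

Although the constant $D$ in Theorem~\ref{t:lean} is a small polynomial in $k$ and $g$, the function $f$ that our algorithm yields is a tower of exponentials whose height grows with $k$. It would be good to know whether $2^{\mathrm{poly}(k,g)}$ is achievable. We also leave open whether Theorem~\ref{t:main} has an analogue for veto, and whether the number four in Theorem~\ref{t:one} can be lowered to three.

\appendix

\section{Appendix: Remaining Proofs}

\subsection{A Rounding Lemma}

A \emph{fractional partition} $x$ assigns a rational number $x_{G,i}\geq 0$ to each group $G$ and part $i$, with $\sum_i x_{G,i}=1$ for each $G$. Ordinary partitions are those with all values in $\{0,1\}$. For $S\subseteq C$, put
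\[
\score^x_i(S)=\sum_G x_{G,i}\sum_{c\in S}\score_G(c),
\]
and write $\score^x_i(c)$ when $S=\{c\}$. A \emph{score system} is a list of constraints, each of the form $\score^x_i(S)=\beta$ or $\score^x_i(S)\leq\beta$ with $\beta$ an integer, in which the sets $S$ used for any one part are pairwise disjoint. So the coefficients of each variable, over all constraints, sum to at most $g$. The \emph{slack} of an inequality is its right side minus its left side. For $r\geq 1$, let
\[
Q(r)=2gr(2gr+1)^r\qquad\text{and}\qquad\rho(r)=2g+g\,Q(r).
\]

We use the Steinitz lemma in the following form~\cite{gs}. If finitely many vectors in $\mathbb{R}^s$ have maximum norm at most $g$ and sum to zero, then they can be ordered so that every partial sum has maximum norm at most $gs$. For integer vectors, the partial sums then take at most $(2gs+1)^s$ values. By repeatedly splitting the sequence at two equal partial sums, we can therefore divide the vectors into nonempty zero-sum blocks of at most $(2gs+1)^s$ vectors each.

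The first half of the next proof follows~\cite{bf} and the second half follows~\cite{ew}.

\begin{lemma}\label{l:round}
Suppose that a score system is satisfied by some ordinary partition. Suppose also that we are given a fractional partition $x$ satisfying it, at which all but at most $r$ constraints are inequalities with slack at least $\rho(r)$. Then an ordinary partition satisfying the system can be found in time polynomial in the input length times a computable function of $k$, $g$, and $r$.
\end{lemma}

\begin{proofs}
We first round $x$ to an ordinary partition $z$ while changing each left side by at most $2g$. Call a variable \emph{floating} if its current value is strictly between 0 and 1. Call a constraint \emph{active} if its coefficients on floating variables sum to more than $2g$. If $\varphi>0$ variables are floating, then fewer than $\varphi/2$ constraints are active. Also, at most $\varphi/2$ groups have a floating variable, since such a group has at least two. So there is a nonzero direction, involving only floating variables, that preserves all active left sides and all sums $\sum_i x_{G,i}$. Move in this direction until some floating variable reaches 0 or 1, and repeat. This takes polynomial time. A left side does not change while its constraint is active, and it changes by at most $2g$ in total afterward.

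Call the $s\leq r$ exceptional constraints \emph{critical}. If $s=0$, then $z$ is a solution. Otherwise, let $y$ be an ordinary partition that satisfies the critical constraints and, subject to that, differs from $z$ on as few groups as possible. We claim that it differs on at most $Q(r)$ groups.

For each group $G$ on which they differ, let $d_G\in\mathbb{Z}^s$ be the change in the critical left sides caused by moving $G$ from its part in $y$ to its part in $z$. The entries of $d_G$ have absolute value at most $g$. Let $\delta=\sum_G d_G$. For each coordinate $e$, take $|\delta_e|$ copies of the $e$th unit vector multiplied by $-\mathrm{sign}(\delta_e)$, and mark $\min(|\delta_e|,2g)$ of them. These auxiliary vectors and the vectors $d_G$ together sum to zero. Divide them into zero-sum blocks of at most $(2gs+1)^s$ vectors. Auxiliary vectors cannot cancel one another, so each block contains some $d_G$.

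Suppose that a block has no marked vector. Starting from $y$, move the groups of that block to their parts in $z$. The $e$th critical left side changes in the direction of its value at $z$, by the number of auxiliary vectors for $e$ in the block. That number is at most $\max(0,|\delta_e|-2g)$. So the left side either stays unchanged or stops at least $2g$ short of its value at $z$. In the second case it lies between its values at $y$ and at the original $x$, both of which satisfy the constraint. Thus all critical constraints still hold, contrary to the choice of $y$. Hence every block has a marked vector, there are at most $2gs$ blocks, and the claim follows.

Moving a group changes a left side by at most $g$. So, by the definition of $\rho(r)$, \emph{every} partition differing from $z$ on at most $Q(r)$ groups satisfies all noncritical constraints. To find one that satisfies the critical constraints, classify the groups by their part in $z$ and by the number of points they give to the set $S$ of each critical constraint. There are at most $k(g+1)^r$ classes, and the groups in a class are interchangeable as far as the critical constraints are concerned. Select $Q(r)$ groups from each class (or the whole class, if it is smaller), and try all ways of moving at most $Q(r)$ selected groups.
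\end{proofs}

\subsection{Proof of Theorem~\ref{t:find}}

We use perfect hash families~\cite{nss}. Given $C$ and $N$, one can construct in time $2^{O(N)}m^{O(1)}$ a family of maps $C\to\{1,\ldots,N\}$ such that each set of at most $N$ candidates is mapped injectively by some member of the family.

\medskip
\begin{proofs}
The algorithm checks any partition before outputting it, and it abandons a trial as soon as one of the steps below cannot be carried out or one of the stated bounds fails. So we need only show that it succeeds when the pattern is realized by some lean partition. Fix such a partition $y^*$.

\emph{Separating the scales.}
Define
\[
K=2k+2kgD,\qquad N(L)=kgDL,\qquad r(L)=k\,(N(L)+2)+(k+4g)K.
\]
Let $L_0=1$ and $L_{i+1}=16\rho(r(L_i))$. This sequence is increasing. So one of the $k$ intervals $(L_i,L_{i+1}]$, $0\leq i<k$, contains none of $t_2,\ldots,t_k$. Let $L$ be its left endpoint, and write $N=N(L)$, $r=r(L)$, and $\rho=\rho(r)$. These numbers are bounded by a computable function of $k$ and $g$. Each part $j\geq 2$ is now either \emph{low}, meaning $t_j\leq L$, or \emph{high}, meaning $t_j>16\rho$.

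\emph{The score system.}
Since $y^*$ is lean, at most $N$ candidates receive points in its low parts. We make one trial for each map $\chi:C\to\{1,\ldots,N\}$ in a perfect hash family. Consider a trial in which $\chi$ is injective on those candidates. Form the following score system.
\begin{enumerate}
\item $\score^x_i(w)=h_i$, for each part $i$ and each $w\in W_i$.
\item $\score^x_j(\chi^{-1}(\gamma)-W_j)\leq t_j-1$, for each low part $j$ and each color $\gamma\leq N$.
\item $\score^x_j(c)\leq t_j-1$, for each high part $j$ and each $c\notin W_j$.
\item $\score^x_1(c)\leq t_1-1$, for each $c\notin W_1$ whose total score in $V$ is at least $t_1$.
\end{enumerate}
Every ordinary partition satisfying this system realizes the pattern, and $y^*$ satisfies the system. By linear programming, find a fractional partition $x$ that satisfies the system and in addition has $\sum_G x_{G,j}\leq Dt_j$ for each $j\geq 2$. One exists, namely $y^*$. It remains to meet the slack hypothesis of Lemma~\ref{l:round}.

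\emph{Case 1: Part 2 is low.}
Then all of parts $2,\ldots,k$ are low. Each candidate with a constraint of type~4 must receive a point in one of these parts under $y^*$, so there are at most $N$ such candidates. The entire system thus has at most $k(N+2)\leq r$ constraints, and Lemma~\ref{l:round} applies to $x$.

\emph{Case 2: Part 2 is high.}
Let $E$ consist of $W_1\cup\cdots\cup W_k$ and of all $c$ such that $\score^x_j(c)>t_j/2$ for some $j\geq 2$. Under $x$, part $j\geq 2$ gives out at most $gDt_j$ points. So $\|E\|\leq K$. Call a group \emph{pinned} if it supports a member of $E$. Let $\theta=t_2/(4t_1)\leq 1/4$. Obtain $x'$ from $x$ by transferring the amount $\theta x_{G,1}$ from part~1 to part~2, for every group $G$ that is not pinned.

This changes no score of a member of $E$, changes no score in a low part, and raises no score in part~1. Every candidate has at most $t_1$ points in part~1 under $x$, and so gains at most $t_2/4$ points in part~2. Hence, for each high part $j$ and each $c\notin E$,
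\[
\score^{x'}_j(c)\leq\tfrac34\,t_j\leq t_j-1-\rho.
\]
So $x'$ satisfies the score system, and all but at most $kK$ constraints of type~3 have slack at least $\rho$.

Now consider type~4. The sum of $x_{G,1}$ over all pinned groups is at most $\sum_{c\in E}\score^x_1(c)\leq Kt_1$. So pinned groups give out at most $gKt_1$ points in part~1, and at most $4gK$ candidates get more than $t_1/4$ of these points. Let $c$ be any other candidate with a constraint of type~4. If $\score^x_1(c)\leq t_1/2$, then the slack at $x'$ is at least $t_1/2-1\geq\rho$. If not, then under $x$ more than $t_1/4$ of the points of $c$ in part~1 come from groups that are not pinned. The transfer therefore lowers its score there by at least $\theta t_1/4=t_2/16>\rho$, and again the slack at $x'$ is at least $\rho$.

There are at most $k(N+2)$ constraints of types~1 and~2. Altogether, at most $k(N+2)+kK+4gK=r$ constraints are not inequalities with slack at least $\rho$. So Lemma~\ref{l:round} applies to $x'$.

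In both cases we obtain a partition realizing the pattern. The number of trials, and the time for each, are bounded by a computable function of $k$ and $g$ times a fixed polynomial in $|I|$.
\end{proofs}

\subsection{Proof of Theorem~\ref{t:one}}

In Exact Cover by 3-Sets (X3C), we are given a set $B$ of $3q$ elements and $\ell\geq q\geq 1$ three-element subsets of $B$, and we ask whether $q$ of the subsets are pairwise disjoint. This is NP-complete even if each element is in at most three of the subsets~\cite{gj}.

\medskip
\begin{proofs}
Membership in NP is clear. Take the disjoint union of $3k$ copies of such a restricted X3C instance, and let $B$, $q$, and $\ell$ refer to the union. Then $q\geq 3k$. If the original instance has an exact cover, so does the union. Otherwise, the union has at most $q-3k$ pairwise disjoint sets.

The candidates are $p$, $a$, $d$, and the elements of $B$. The groups are:
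\begin{itemize}
\item a \emph{set group} $\langle a,b,b',b''\rangle$ for each of the given sets $\{b,b',b''\}$;
\item $\ell-q$ copies of $\langle d\rangle$;
\item one large group, with $\ell+2$ votes for $p$ and $\ell$ votes for each $b\in B$.
\end{itemize}
Every voter who does not rank $p$ first ranks $p$ last. There are at least $3q\ell>k(\ell+2)$ such voters. So if there are finalists other than $p$, one of them beats $p$ in the final. Hence a partition is successful exactly if $p$ is its only finalist.

Given an exact cover, put its set groups and the large group in part~1. There $p$ has $\ell+2$ points, each $b\in B$ has $\ell+1$, and $a$ has $q\leq\ell$. Put all other groups in part~2. There $a$ and $d$ have $\ell-q$ points each, and nobody has more. Any remaining parts are empty. So $p$ is the only finalist.

Conversely, suppose that $p$ is the only finalist. Then $p$ is the sole winner of the part containing the large group, so the set groups in that part come from pairwise disjoint sets. Each other part is tied. If such a part has more than three set groups, then $a$ is ahead of $p$ and of all of $B$ there, so the part has at least as many copies of $\langle d\rangle$ as set groups. Thus the other parts contain at most $(\ell-q)+3(k-1)$ set groups in all. More than $q-3k$ set groups are therefore in the part that $p$ wins, and so the original instance has an exact cover.
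\end{proofs}

\subsection{Proof of the Remaining Cases of Theorem~\ref{t:equi}}

\begin{proofs}
For the two polynomial-time cases we test each successful pattern. A pattern confines the score of each candidate in each part to an interval of integers.

\emph{The case $g=1$.}
Build a network in which the source sends exactly $\score_V(c)$ units to each candidate $c$, the flow from $c$ to part $i$ must lie in the interval given by the pattern, and each part sends between $\lfloor n/k\rfloor$ and $\lceil n/k\rceil$ units to the sink. An integral feasible flow exists exactly if some equipartition realizes the pattern. This can be tested in polynomial time.

\emph{The case $k=g=2$.}
A candidate's score in part~1 determines its score in part~2. So the pattern amounts to requiring, for each $c$, that its score in part~1 lie in an integer interval $[\alpha_c,\beta_c]\subseteq[0,\score_V(c)]$. Discard the pattern if one of these intervals is empty. Try each size $s\in\{\lfloor n/2\rfloor,\lceil n/2\rceil\}$ for part~1, and each number $\sigma\leq n$ of one-voter groups in it.

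Build a multigraph on $C$ and two new vertices $z$ and $z'$. A group $\langle c,c'\rangle$ becomes an edge between $c$ and $c'$; if $c=c'$ this is a loop, which counts twice toward the degree. A group $\langle c\rangle$ becomes an edge between $c$ and $z$. In addition, join each $c$ to $z'$ by $\beta_c-\alpha_c$ parallel edges. We look for a set of edges in which each $c$ has degree $\beta_c$, $z$ has degree $\sigma$, and $z'$ has degree $\sum_c\beta_c-s$. A set of group edges extends to such a set exactly if it includes $\sigma$ one-voter groups, gives each $c$ a score in $[\alpha_c,\beta_c]$, and has $s$ voters in total. Finding a subgraph with prescribed degrees in a multigraph takes polynomial time (see~\cite{schrijver}).

\emph{The case $k=2$, $g\geq 3$.}
Membership in NP is clear, and we reduce from X3C. The candidates are $p$, $c$, $d$, the elements of $B$, and $y_1,\ldots,y_{5\ell}$. The groups are $\langle p,p\rangle$, a group $\langle b,b',b''\rangle$ for each given set $\{b,b',b''\}$, $\ell+3q+3$ copies of $\langle c,d\rangle$, and a group $\langle y_i\rangle$ for each $i$. There are $m=5\ell+3q+3$ candidates and $10\ell+6q+8=2(m+1)$ voters.

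Given an exact cover, let part~1 consist of its groups, $\langle p,p\rangle$, one copy of $\langle c,d\rangle$, and all groups $\langle y_i\rangle$. This part has $m+1$ voters, and $p$ is its sole winner. In part~2, candidates $c$ and $d$ tie with more than $\ell$ points each, ahead of everyone else. So $p$ is the only finalist.

Conversely, in a successful equipartition $p$ is the sole winner of a part with $m+1$ voters. In that part $p$ has at most two points, so each of the other $m-1$ candidates has at most one. All these bounds must therefore be attained. In particular, each element of $B$ has exactly one point there, and the sets whose groups lie in that part form an exact cover.
\end{proofs}

\end{document}
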